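\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\dd}{\mathfrak d}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Stable phase retrieval of anchored signals at density two]{Stable phase retrieval of anchored signals from spectrogram samples at the optimal density two}
\author{Claude}
\date{Autonomous unpublished manuscript}

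\begin{abstract}
A complex vector has two real unknowns per entry, but about four magnitudes per entry are needed to determine every vector up to phase. We show that for spectrograms this extra factor disappears under an a priori bound and the anchor point condition used in the stability theory of the problem. Consider signals in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$ whose coefficients are bounded by one and whose modulus reaches $\gamma$ within distance $r$ of every point. For each $\varepsilon>0$ we give an explicit set of at most $(2+\varepsilon)/\beta$ samples per unit time, depending on $r,\gamma,\varepsilon$, on which the phaseless short-time linear canonical transform (STLCT) with chirp-modulated Gaussian window determines every such signal up to a global phase, among all signals with the same coefficient bound. The recovery is Lipschitz stable on intervals, with a constant that grows linearly in their length. We then drop the shift-invariant model. In every dimension $d$, a periodic subset of $\R^{2d}$ of density below $2+\varepsilon$ gives the same conclusion for the Gabor transform, when the bound and the anchor condition are imposed on the transform. In both settings the number two is optimal for every nondegenerate class. In the shift-invariant setting, a set that is stable for all $r$ and $\gamma$ at once needs at least $3/\beta$ samples per unit time.
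\end{abstract}

\maketitle

\section{Introduction}

Phase retrieval asks for a signal when only the moduli of linear measurements are recorded. A basic question is how many measurements this takes. A vector in $\C^N$ has $2N-1$ real parameters up to phase, yet at least $4N-O(\log N)$ magnitudes are needed to determine every vector \cite{HMW}. The factor four reappears in sampling theory. For instance, Wellershoff recovers complex bandlimited functions from Gabor magnitudes taken at twice the Nyquist rate in each of two frequency bins \cite{W}.

For the Gabor transform of general signals, discretization is delicate. No lattice determines all of $L^2(\R)$ \cite{AW,GL22}. Suitable unions of three perturbed lattices do \cite{GLR}, and so do certain uniformly discrete sets in every dimension \cite{DGLT}. With four Hermite-type windows, a lattice of density two suffices \cite{SZ}, which amounts to eight magnitudes per unit area. These are uniqueness theorems. Stability cannot be uniform in infinite dimensions \cite{CCD}, and it depends on the connectedness of the spectrogram \cite{GR}. The stable reconstruction from samples due to Jaming and Rathmair \cite{JR} uses a lattice that is refined as the target accuracy increases.

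The picture is similar in the Gaussian shift-invariant space $V_\beta^\infty(\varphi)$. Grohs and Liehr proved uniqueness from lattice samples for summable coefficients and irrational $\beta$, and raised the questions of stability and of sharp densities for discrete data \cite{GL23}. They later proved Lipschitz stability from the data on $\frac\beta2\Z\times\R$ under an \emph{anchor point condition}: the signal is bounded away from zero at points with bounded gaps \cite{GL24}. Cheng, Wu and Xian \cite{CWX} extended this theory to the short-time linear canonical transform (STLCT) and improved the constants. Both papers give reconstruction algorithms, but the number of samples per unit time in their guarantees tends to infinity as the error tends to zero. This leaves open at what rate one \emph{fixed} discrete set can recover all anchored signals stably.

The purpose of this paper is to show that the answer is two samples per complex degree of freedom, which is the cost of measuring real and imaginary parts directly. Throughout, both the signal and its competitor obey an a priori bound, and only the signal is assumed to have anchors.

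First, we treat $V_\beta^\infty(\varphi)$. We keep two adjacent window positions, skip a long stretch of about $L$ steps, and repeat. At each retained position we take slightly more than $L$ equispaced frequencies. For $L$ large in terms of the anchor parameters, this set has rate at most $(2+\varepsilon)/\beta$ and gives a Lipschitz estimate of the same form as those of \cite{GL24,CWX}, see Theorem \ref{thm:si}. Next, we remove the signal model. For bounded Gabor transforms on $\R^{2d}$ that reach a level $\gamma$ in every ball of radius $r$, a periodic set of density below $2+\varepsilon$ gives Lipschitz stability, whatever the dimension, see Theorem \ref{thm:gabor}. Both theorems have a local form, which needs anchors and samples only in a bounded region and has an additional error that decays exponentially away from its boundary. Finally, we prove that for nondegenerate classes a density below two does not even allow H\"older stability. In $V_\beta^\infty(\varphi)$, a set that serves all anchor parameters at once needs rate at least $3/\beta$, see Theorem \ref{thm:lower}. So the dependence of our sets on $r$ and $\gamma$ cannot be avoided.

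The mechanism is as follows. The samples are grouped in large clusters. An anchor limits how degenerate the signal can be at a cluster, so a small share of the samples there fixes a nonzero part of the signal. This part acts as a reference wave, and every two further magnitudes fix one further Taylor or Laurent coefficient. The difference of two signals with the same data therefore behaves like a holomorphic function with a zero of high order. It is then small on a region as large as linear sampling theory permits. When these regions overlap slightly, the local errors satisfy a contraction inequality.

Several ingredients have precedents. Phase propagation along anchors comes from \cite{GL24,CWX}. Uniqueness from the modulus on two lines at an irrational angle is due to Jaming \cite{J}; for circles and parallel lines see \cite{CP,Li}. Zeros of Gaussian shift-invariant functions are counted by Jensen's formula in \cite{GRS,G20}. The link between zeros of order $k$ and discs of radius about $\sqrt k$ is the basis of linear multiple sampling in the Fock space \cite{BHKM}. Our lower bounds use a dimension count in the tradition of Landau \cite{La}.

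The paper is organized as follows. Section \ref{sec:prelim} fixes notation and states a phase propagation lemma. Section \ref{sec:si} treats Gaussian shift-invariant spaces, and Section \ref{sec:gabor} the Gabor transform in every dimension. Section \ref{sec:lower} contains the necessary densities. Three technical lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section we describe the transforms by holomorphic functions and set up the passage from local to global estimates. Balls $B(x,r)$ are closed, and $\T$ is the unit circle.

\subsection{Time-frequency transforms}
Let $\varphi(t)=e^{-t^2/(2\sigma^2)}$. Let $\mathbf A$ be a real $2\times2$ matrix with determinant one and first row $(a,b)$, where $b>0$. As in \cite{CWX}, we use the STLCT with the window $\check\varphi(t)=e^{i\pi at^2/b}\varphi(t)$. Up to a unimodular factor independent of $f$, it equals
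\begin{equation}\label{eq:stlct}
Sf(x,\xi)=\frac1{\sqrt b}\int_\R f(t)\varphi(t-x)e^{-2\pi i\omega t}\,dt,\qquad \omega=\frac{\xi-ax}{b}.
\end{equation}
We write $M_f=|Sf|^2$. The case $a=0$, $b=1$ is the Gabor spectrogram.

For a tempered distribution $f$ on $\R^d$, the Gabor transform is
$$\V f(x,\omega)=\int_{\R^d}f(t)e^{-\pi|t-x|^2}e^{-2\pi i\omega\cdot t}\,dt.$$
We identify $(x,\omega)$ with $z=x-i\omega\in\C^d$. There is an entire function $F$, a constant multiple of the Bargmann transform of $f$, such that
\begin{equation}\label{eq:bargmann}
\V f(z)=e^{-\pi ix\cdot\omega}F(z)e^{-\pi|z|^2/2},
\end{equation}
see \cite[Section 3.4]{G01}. Replacing $F(z)$ by $F(z+z_0)e^{-\pi z\cdot\overline{z_0}-\pi|z_0|^2/2}$ translates $|\V f|$. This operation is linear, so any point may be moved to the origin.

\subsection{Gaussian shift-invariant spaces}
The space $V_\beta^\infty(\varphi)$ consists of the functions $f=\sum_kc_k\varphi(\cdot-\beta k)$ with $c\in\ell^\infty(\Z)$. The norms $\|f\|_\infty$ and $\|c\|_\infty$ are equivalent \cite{AG}. Let $\mathcal B$ be the set of those $f$ with $\|c\|_\infty\le1$. When we work in this space, $C$ and $c$ denote positive constants depending only on $\sigma,\beta,b$, unless stated otherwise.

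Put $\alpha=\beta^2/(4\sigma^2)$ and $q=e^{2\alpha}$. To $f$ we attach a holomorphic function on $\C\setminus\{0\}$ and an $\ell^2$-valued function on $\R$,
$$F(w)=\sum_{k\in\Z}c_ke^{-\alpha k^2}w^k,\qquad u(s)=\bigl(c_ke^{-\alpha(k-s)^2}\bigr)_{k\in\Z}.$$
The corresponding objects for a second signal $g$ are $G$ and $v$. Evaluating the Gaussian integrals in \eqref{eq:stlct} gives
\begin{equation}\label{eq:MF}
M_f(\beta s,\xi)=\frac{\pi\sigma^2}{b}e^{-2\pi^2\sigma^2\omega^2}e^{-2\alpha s^2}\bigl|F(q^se^{-\pi i\beta\omega})\bigr|^2.
\end{equation}

We call the circle $|w|=q^s$ the \emph{level} $s$. For $H$ holomorphic on $\C\setminus\{0\}$, let $\|H\|_s$ be its normalized $L^2$ norm on level $s$, and let $\|H\|_{[t]}$ be its supremum over the levels $|s|\le t$. By Parseval's identity, $\|H\|_s$ is log-convex in $s$. For $f\in\mathcal B$ we have
\begin{equation}\label{eq:basic}
\|F\|_s=e^{\alpha s^2}\|u(s)\|,\qquad \|u(s)\|\le C,\qquad |F(w)|\le Ce^{\alpha s^2}\ \text{ on level }s.
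\end{equation}
Since $f(\beta s)=\sum_kc_ke^{-2\alpha(k-s)^2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fu}
|f(\beta s)|\le C\|u(s)\|,\qquad f\in V_\beta^\infty(\varphi).
\end{equation}

\subsection{Anchor points and phase propagation}
Let $u$ be a function from $\R^m$ to a complex normed space, let $r>0$ and $0<\gamma\le1$. We say that $u$ is \emph{$(r,\gamma)$-anchored on} $\Omega\subset\R^m$ if every ball $B(x,r)$ with $x\in\Omega$ contains a point $p$ with $\|u(p)\|\ge\gamma$. For a signal on an interval, this is Condition $(\mathbf P)$ of \cite{GL24,CWX} with bounded gaps. For a second function $v$, put
$$\dd_E(u,v)=\min_{\tau\in\T}\sup_{x\in E}\|v(x)-\tau u(x)\|,\qquad e(x)=\dd_{B(x,2r)}(u,v).$$

\begin{lemma}\label{lem:glue}
Suppose that $\|u\|,\|v\|\le M$ on $\R^m$ and that $u$ is $(r,\gamma)$-anchored on $\Omega$. Put $\kappa(t)=1+2M\gamma^{-1}\lceil t/r\rceil$, and let $Q\subset\Omega$ be bounded and convex.
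\begin{enumerate}
\item[(i)] We have $\dd_Q(u,v)\le\kappa(\diam Q)\sup_Qe$.
\item[(ii)] Let $\delta,\eta\ge0$ and $R>0$ satisfy $\eta\kappa(2R)\le\frac12$. Suppose that
$$e(x)\le\delta+\eta\,\dd_{B(x,R)}(u,v)\quad\text{whenever }B(x,R)\subset\Omega.$$
Then $\dd_Q(u,v)\le\kappa(\diam Q)\bigl(2\delta+4M\,2^{-\dist(Q,\Omega^c)/R}\bigr)$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app:glue}. If $\Omega=\R^m$, the last term is read as zero, here and below.

\section{Stability of STLCT phase retrieval in Gaussian shift-invariant spaces}\label{sec:si}

For positive integers $L$ and $n$, define the sampling set
$$\Lambda_{L,n}=\Bigl\{\Bigl(x,\ ax+\frac{2bj}{\beta(2n+1)}\Bigr):\ x\in\beta L\Z+\{0,\tfrac\beta2\},\ j\in\Z,\ |j|\le n\Bigr\}.$$
It lies in $\frac\beta2\Z\times\R$ and has $4n+2$ points for every $L$ coefficients of the signal. The main result of this section says that $n$ may be taken close to $L/2$.

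\begin{theorem}\label{thm:si}
There are constants $C_0$ and $C$, depending only on $\sigma,\beta,b$, with the following property. Let $r>0$, $0<\gamma\le1$, and
$$\rho=C_0\bigl(r+\sqrt{\log(2/\gamma)}\bigr),\qquad L\ge\rho,\qquad n=\bigl\lceil L/2+C_0\sqrt{\rho L}\,\bigr\rceil.$$
Let $f,g\in\mathcal B$, and let $f$ be $(r,\gamma)$-anchored on an interval $I\subseteq\R$. Put
$$\delta=\sup\bigl\{|M_f(x,\xi)-M_g(x,\xi)|:\ (x,\xi)\in\Lambda_{L,n},\ x\in I\bigr\}.$$
Then for every bounded interval $Q\subset I$,
\begin{equation}\label{eq:si}
\min_{\tau\in\T}\|g-\tau f\|_{L^\infty(Q)}\le e^{CL^2}(1+|Q|)\Bigl(\delta+2^{-\dist(Q,I^c)/(CL)}\Bigr).
\end{equation}
In particular, if $I=\R$ and $\delta=0$, then $g=\tau f$ for some $\tau\in\T$.
\end{theorem}

The set $\Lambda_{L,n}$ has at most $(2+C\sqrt{\rho/L})/\beta$ points per unit time. For $0<\varepsilon\le1$, the rate $(2+\varepsilon)/\beta$ is thus reached with $L$ of order $\rho/\varepsilon^2$.

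\begin{remark}[Comparison with \cite{GL24,CWX}]
The estimate in \cite[Theorem 4.2]{CWX} uses all frequencies at every point of $\frac\beta2\Z$, whereas \eqref{eq:si} uses one fixed set for all noise levels and interval lengths. If the samples are known up to an error $\delta$, then every $g\in\mathcal B$ that fits them within $\delta$ obeys \eqref{eq:si} with $2\delta$ in place of $\delta$. On the other hand, our constant is larger, we assume a bound on $g$, and we do not give an efficient algorithm for finding $g$.

For fixed $\varepsilon$ and fixed small $\gamma$, the constant is $e^{O(r^2)}$, and this order is necessary for any sampling set. Indeed, take $c_k=1$ for $k\le0$, $c_k=\pm1$ for $k\ge\ell$, and $c_k=0$ in between, where $\ell=\lfloor r/\beta\rfloor$. The two spectrograms differ everywhere by at most $Ce^{-\alpha\ell^2/2}$.
\end{remark}

\begin{remark}[Comparison with the bound $4N$]
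Let $N$ be a multiple of $L$. For $N$-periodic coefficients the samples repeat, so at most $(2+\varepsilon)N$ fixed magnitudes determine every anchored vector of the unit polydisc of $\C^N$ within that polydisc. By \cite{HMW} this is impossible without anchors when $\varepsilon<2$ and $N$ is large. In $V_\beta^\infty(\varphi)$ itself, \eqref{eq:MF} shows that the two signals $\varphi\pm i\varphi(\cdot-(2n+1)\beta)$ have the same samples on $\Lambda_{L,n}$.
\end{remark}

\subsection{Two window positions}
In this subsection and the next, $f,g\in\mathcal B$, the number $\rho\ge1$ is arbitrary, and we assume one anchor near the origin:
\begin{equation}\label{eq:anchor0}
\|u(s_0)\|\ge e^{-\rho^2}\quad\text{for some }|s_0|\le\rho.
\end{equation}
Log-convexity gives $\|F\|_{s_0}^2\le\|F\|_s\|F\|_{2s_0-s}$. Hence, by \eqref{eq:basic},
\begin{equation}\label{eq:lowerF}
\|F\|_s\ge e^{-C(\rho^2+s^2)},\qquad s\in\R.
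\end{equation}
We first find an annulus of ratio $q$ that contains at most one zero of $F$.

\begin{lemma}\label{lem:zeros}
There are $T$ with $1\le T\le C\rho$ and $s_1\in[-T,T-1]$ with the following properties.
\begin{enumerate}
\item[(i)] Counted with multiplicity, $F$ has at most one zero on the levels $s_1\le s\le s_1+1$. Its level has distance at least $c/\rho$ from $s_1$ and from $s_1+1$.
\item[(ii)] We have $|F|\ge e^{-C\rho^2}$ on the levels $s$ and $-s$ whenever $s\in s_1+\Z$ and $|s|\le T+1$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix \ref{app:zeros}. Write $F^*(w)=\overline{F(1/\overline w)}$, and define
\begin{align*}
H_0(w)&=F(w)F^*(w)-G(w)G^*(w),\\
H_1(w)&=F(q^{1/2}w)F^*(q^{-1/2}w)-G(q^{1/2}w)G^*(q^{-1/2}w).
\end{align*}
These functions are holomorphic on $\C\setminus\{0\}$. On $\T$ they give the values of $|F|^2-|G|^2$ on the levels $0$ and $\frac12$, that is, at the window positions $0$ and $\frac\beta2$. If both vanish, then $G/F$ is invariant under $w\mapsto qw$. It is then an elliptic function with at most one pole per period, hence constant. The next proposition makes this argument quantitative.

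\begin{proposition}\label{prop:two}
There is a constant $C_1\ge1$ such that, with $t=C_1\rho$,
$$\min_{\tau\in\T}\|G-\tau F\|_0\le e^{C\rho^2}\Delta,\qquad \Delta=\max\bigl\{\|H_0\|_{[t]},\|H_1\|_{[t]}\bigr\}.$$
\end{proposition}

\begin{proof}
Take $T$ and $s_1$ from Lemma \ref{lem:zeros}, and choose $C_1$ so that $t\ge T+2$. Direct expansion gives
$$F^*(w)\bigl(F(w)G(qw)-F(qw)G(w)\bigr)=G(qw)H_0(w)-G(w)H_1(q^{1/2}w).$$
Put $\Phi=G/F$. By \eqref{eq:basic} and Lemma \ref{lem:zeros}(ii),
\begin{equation}\label{eq:nearper}
|\Phi(qw)-\Phi(w)|\le\Delta_1:=e^{C\rho^2}\Delta
\end{equation}
on every level $s\in s_1+\Z$ with $-T-1\le s\le T$.

The function $\Psi(z)=\Phi(q^{s_1}z)$ has at most one pole $z_0$ in $1\le|z|\le q$, and this pole is simple. Let $\varrho$ be its residue. If there is no pole, put $\varrho=0$ and $z_0=q^{1/2}$. Let $a_k$ and $a_k'$ be the Laurent coefficients of $\Psi$ on $|z|=1$ and on $|z|=q$. Then $a_k'-a_k=\varrho z_0^{-k-1}$. The Fourier coefficients of $\Psi(qz)-\Psi(z)$ on $\T$ are $\epsilon_k=q^ka_k'-a_k$, and $\sum_k|\epsilon_k|^2\le\Delta_1^2$ by \eqref{eq:nearper}. In particular $\epsilon_0=\varrho/z_0$, and so
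$$(q^k-1)a_k=\epsilon_k-\epsilon_0(q/z_0)^k.$$
By Lemma \ref{lem:zeros}(i), both $|z_0|$ and $q/|z_0|$ are at least $q^{c/\rho}$. Treating positive and negative $k$ separately, we get
$$|a_k|\le C\bigl(|\epsilon_k|+|\epsilon_0|q^{-c|k|/\rho}\bigr),\qquad k\ne0.$$
Thus $\Phi-a_0$ has $L^2$ norm at most $C\sqrt\rho\,\Delta_1$ on level $s_1$.

Applying \eqref{eq:nearper} at most $C\rho$ times, we obtain the bound $C\rho\Delta_1$ on the two levels of $s_1+\Z$ that enclose $0$. There $|F|\le C$. Multiplying by $F$ and using log-convexity gives $\|G-a_0F\|_0\le C\rho\Delta_1$.

Finally, the mean of $H_0$ on $\T$ is $\|F\|_0^2-\|G\|_0^2$. Hence
$$\bigl||a_0|-1\bigr|\,\|F\|_0\le\|G-a_0F\|_0+\bigl|\|G\|_0-\|F\|_0\bigr|\le C\rho\Delta_1+\Delta/\|F\|_0.$$
Choose $\tau\in\T$ with $a_0=|a_0|\tau$ and use \eqref{eq:lowerF}.
\end{proof}

\subsection{Finitely many frequencies}
We now replace the two circles by $2n+1$ points on each. The aliasing error is controlled by the following lemma, proved in Appendix \ref{app:alias}.

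\begin{lemma}\label{lem:alias}
Let $H$ be holomorphic on $\C\setminus\{0\}$, and let $t\ge0$ and $t'\ge t+1$. Then
$$\|H\|_{[t]}\le(2n+1)q^{tn}\max_{w^{2n+1}=1}|H(w)|+Cq^{-(t'-t)n}\|H\|_{[t']}.$$
\end{lemma}

The key step shows that these samples control the signal on almost $2n$ steps.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:anchor0}. Let $L\ge\rho$, and put
$$h=\tfrac14C_0\sqrt{\rho L},\qquad \lambda=L/2+h,\qquad n=\lceil L/2+4h\rceil.$$
Let $\delta_0$ be the maximum of $|M_f-M_g|$ over the points of $\Lambda_{L,n}$ with $x\in\{0,\frac\beta2\}$. If $C_0$ is large enough, depending only on $\sigma,\beta,b$, then
$$\dd_{[-\lambda+h/2,\,\lambda-h/2]}(u,v)\le e^{C'L^2}\delta_0+e^{C\rho^2-\alpha h^2/4}\,\dd_{[-\lambda,\lambda]}(u,v).$$
Here $C'$ may depend on $C_0$, while $C$ does not.
\end{proposition}

\begin{proof}
Let $\tau\in\T$ minimize $\|G-\tau F\|_0$. Put $W=G-\tau F$ and $m(s)=\max\{\|W\|_s,\|W\|_{-s}\}$. We may assume $W\not\equiv0$. Then $m$ is positive and log-convex.

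\smallskip\noindent\emph{Step 1: A two-level inequality.}
Let $t=C_1\rho$ be as in Proposition \ref{prop:two}, and put $p=2(t+2)\sqrt{L/\rho}$. Then $p\ge t+3$ and $\sqrt{\rho L}\le p\le C\sqrt{\rho L}$.

On $\Lambda_{L,n}$ we have $|\omega|<1/\beta$, and $e^{-\pi i\beta\omega}$ runs through the $(2n+1)$-th roots of unity. By \eqref{eq:MF}, $|H_0|$ and $|H_1|$ are at most $C\delta_0$ at these roots. Moreover $-H_0=WG^*+\tau FW^*$, and the same identity with dilated arguments holds for $H_1$. By \eqref{eq:basic} and the Cauchy--Schwarz inequality for the Laurent series of $W$,
$$\|H_i\|_{[p-2]}\le Ce^{\alpha p^2}\|W\|_{[p-1]}\le Ce^{\alpha p^2}m(p),\qquad i=0,1.$$
Proposition \ref{prop:two} and Lemma \ref{lem:alias} with $t'=p-2$ now give
$$m(0)\le e^{C'L^2}\delta_0+e^{Cp^2}q^{-(p-t-2)n}m(p).$$
By the choice of $p$,
$$\frac{(p-t-2)n}{p}\ge\Bigl(\frac L2+4h\Bigr)\Bigl(1-\frac12\sqrt{\frac\rho L}\Bigr)\ge\lambda+h-\frac14\sqrt{\rho L}.$$
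Since $p\le C\sqrt{\rho L}$, a large $C_0$ ensures that $p\le\lambda$ and
\begin{equation}\label{eq:twolevel}
m(0)\le e^{C'L^2}\delta_0+\tfrac12q^{-\lambda p}m(p).
\end{equation}

\smallskip\noindent\emph{Step 2: Convexity.}
The function $\mu(s)=q^{-\lambda s}m(s)$ is log-convex, so its maximum $\Gamma$ on $[0,\lambda]$ is attained at an endpoint. By \eqref{eq:twolevel}, $\mu(0)\le e^{C'L^2}\delta_0+\Gamma/2$. Therefore
$$\Gamma\le2e^{C'L^2}\delta_0+\mu(\lambda).$$
For $|s|\le\lambda$, the first identity in \eqref{eq:basic} gives
$$\|v(s)-\tau u(s)\|\le e^{-\alpha s^2}m(|s|)\le e^{\alpha\lambda^2-\alpha(\lambda-|s|)^2}\Gamma.$$
Also $e^{\alpha\lambda^2}\mu(\lambda)=e^{-\alpha\lambda^2}m(\lambda)$. After enlarging $C'$, we obtain
\begin{equation}\label{eq:decay}
\|v(s)-\tau u(s)\|\le e^{C'L^2}\delta_0+e^{-\alpha(\lambda-|s|)^2}\max_\pm\|v(\pm\lambda)-\tau u(\pm\lambda)\|.
\end{equation}

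\smallskip\noindent\emph{Step 3: The choice of phase.}
Let $\tau'$ attain $D=\dd_{[-\lambda,\lambda]}(u,v)$. Since $\tau$ is optimal at $s=0$, we have $|\tau-\tau'|\,\|u(0)\|\le2D$. By \eqref{eq:basic} and \eqref{eq:lowerF}, the maximum in \eqref{eq:decay} is at most $e^{C\rho^2}D$. Restricting to $|s|\le\lambda-h/2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:si}]
Let $\Omega=I/\beta$. If $C_0$ is large, then $\rho\ge1$, and \eqref{eq:fu} shows that $u$ is $(\rho,e^{-\rho^2})$-anchored on $\Omega$. We apply Lemma \ref{lem:glue} with these parameters, with $M=C$, and with $R=L+h$, where $h$ and $\lambda$ are as in Proposition \ref{prop:local}.

Suppose that $B(x,R)\subset\Omega$, and choose $y\in L\Z$ with $|x-y|\le L/2$. For $C_0\ge16$ we have $h/2\ge2\rho$, so
$$B(x,2\rho)\subset B(y,\lambda-h/2),\qquad B(y,\lambda)\subset B(x,R).$$
Shifting the coefficients by $y$ moves the samples at $\beta y$ and $\beta y+\frac\beta2$ to those at $0$ and $\frac\beta2$, with the same values of $\omega$. Proposition \ref{prop:local} therefore gives
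$$e(x)\le e^{C'L^2}\delta+\eta\,\dd_{B(x,R)}(u,v),\qquad\eta=e^{C\rho^2-\alpha h^2/4}.$$
We have $\kappa(2R)\le Ce^{\rho^2}(L+h)$ and $h^2\ge\frac1{16}C_0^2\max\{\rho^2,L\}$. So $\eta\kappa(2R)\le\frac12$ once $C_0$ is large. Fix such a $C_0$. Then Lemma \ref{lem:glue}(ii), together with \eqref{eq:fu} applied to $g-\tau f$, gives \eqref{eq:si}.

If $I=\R$ and $\delta=0$, then $g=\tau_Qf$ on every bounded interval $Q$. The constant $\tau_Q$ is the same for all $Q$ that contain a fixed anchor, so $g=\tau f$.
\end{proof}

\section{Stability of Gabor phase retrieval in every dimension}\label{sec:gabor}

We now drop the shift-invariant model and impose the anchor condition in the time-frequency plane. A set is called periodic if it is a finite union of translates of a lattice. Such a set is uniformly discrete, and its density is its number of points per unit volume.

\begin{theorem}\label{thm:gabor}
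Let $d\ge1$, $r>0$, $0<\gamma\le1$ and $\varepsilon>0$. There are a periodic set $\Lambda\subset\R^{2d}$ of density less than $2+\varepsilon$ and constants $C,R$, all depending only on $d,r,\gamma,\varepsilon$, with the following property. Let $f,g$ be tempered distributions with $|\V f|,|\V g|\le1$ on $\R^{2d}$, and let $\V f$ be $(r,\gamma)$-anchored on a set $\Omega\subseteq\R^{2d}$. Then for every bounded convex set $Q\subset\Omega$,
$$\min_{\tau\in\T}\|\V g-\tau\V f\|_{L^\infty(Q)}\le C(1+\diam Q)\Bigl(\sup_{\Lambda\cap\Omega}\bigl||\V f|^2-|\V g|^2\bigr|+2^{-\dist(Q,\Omega^c)/R}\Bigr).$$
In particular, if $\Omega=\R^{2d}$ and $|\V f|=|\V g|$ on $\Lambda$, then $g=\tau f$ for some $\tau\in\T$.
\end{theorem}

\begin{remark}
A signal of finite energy can be anchored only on a bounded region. If this region is a large ball $\Omega$, the theorem uses at most $(2+\varepsilon+o(1))\vol\Omega$ samples, and the error decays exponentially away from $\partial\Omega$. In contrast to \cite{JR}, the set does not depend on the noise level. However, the proof uses compactness, so it gives no explicit value for $C$ or for the separation of $\Lambda$. For $d=1$, a dilation and \eqref{eq:stlct} transfer the theorem to the STLCT.
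\end{remark}

For the proof we use the entire functions $F,G$ from \eqref{eq:bargmann}. For a holomorphic function $W$ we write $|W|_*(z)=|W(z)|e^{-\pi|z|^2/2}$. For an integer $k\ge1$, let $R_k=\sqrt{k/\pi}$, and let $\|W\|$ be the supremum of $|W|_*$ over $|z|<R_k$. The \emph{order} of $W$ is its order of vanishing at $0$.

If $W$ has order at least $k$, then Schwarz's lemma on complex lines gives, with $t=|z|/R_k<1$,
\begin{equation}\label{eq:schwarz}
|W|_*(z)\le\bigl(te^{(1-t^2)/2}\bigr)^k\|W\|\le e^{-\pi(R_k-|z|)^2}\|W\|.
\end{equation}
Here we used $\log t\le-(1-t)-\frac12(1-t)^2$.

Let $\mathcal K$ be the family of entire $F$ with $|F|_*\le1$ on $\C^d$ and $\max_{B(0,r)}|F|_*\ge\gamma$. It is compact under locally uniform convergence. Schwarz's lemma on $B(0,er)$ shows that every $F\in\mathcal K$ has order at most
$$m=\bigl\lceil\pi e^2r^2/2+\log(1/\gamma)\bigr\rceil.$$

The first lemma is a finite-order form of Jaming's two-line argument \cite{J}, in several variables.

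\begin{lemma}\label{lem:jets}
Let $U,W$ be holomorphic near $0\in\C^d$, let $U$ have order at most $m$, and put $H=\re(W\overline U)$. Suppose that the Taylor polynomial of $H$ of degree $2m$ on $\R^{2d}$ vanishes. Suppose also that the restrictions of $H$ to $\R^d$ and to $e^i\R^d$ have vanishing Taylor polynomials of degree $k+m-1$. Then $W-isU$ has order at least $k$ for some $s\in\R$.
\end{lemma}

\begin{proof}
Let $\mu$ and $\nu$ be the orders of $U$ and $W$, and let $U_\mu$ and $W_\nu$ be their lowest homogeneous parts. If $\nu=\mu$, the first hypothesis gives $\re(W_\mu\overline{U_\mu})\equiv0$. Then the rational function $W_\mu/U_\mu$ is purely imaginary, so it is a constant $is$. Replacing $W$ by $W-isU$ leaves $H$ unchanged and raises $\nu$. We may therefore assume $\nu\ne\mu$.

Suppose that $\nu<k$, and put $P(x)=W_\nu(x)\overline{U_\mu(x)}$ for $x\in\R^d$. This is a nonzero polynomial of degree $\mu+\nu\le k+m-1$. The second hypothesis gives
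$$\re P=\re\bigl(e^{i(\nu-\mu)}P\bigr)=0\quad\text{on }\R^d.$$
Since $e^{i(\nu-\mu)}$ is not real, $P=0$, a contradiction.
\end{proof}

We next replace the Taylor coefficients by point samples and obtain a Lipschitz estimate that is uniform over $\mathcal K$. Below, $\dd_E(F,G)$ means $\min_{\tau\in\T}\sup_E|G-\tau F|_*$.

\begin{proposition}\label{prop:cluster}
Let $h>0$ satisfy $R_k-h\ge r$ and $e^{-\pi h^2}\le\gamma/2$. There are a constant $A$ and a set $Z\subset B(0,R_k)$ with
$$\#Z\le2\binom{k+m-1+d}{d}+\binom{2m+2d}{2d}$$
such that, for all $F\in\mathcal K$ and all entire $G$ with $|G|_*\le1$,
\begin{equation}\label{eq:cluster}
\dd_{B(0,R_k-h)}(F,G)\le A\max_Z\bigl||F|_*^2-|G|_*^2\bigr|+\frac5\gamma e^{-\pi h^2}\dd_{B(0,R_k)}(F,G).
\end{equation}
\end{proposition}

\begin{proof}
Choose unisolvent sets $Z_1\subset\R^{2d}$ for the real polynomials of degree at most $2m$, and $Z_2\subset\R^d$ for those of degree at most $k+m-1$. Put $Z_0=Z_1\cup Z_2\cup e^iZ_2$ and $N=\max\{2m,k+m-1\}$. We claim that \eqref{eq:cluster} holds with $Z=j^{-1}Z_0$ and $A=j^{N+1}$ for some large integer $j$. Suppose instead that for every large $j$ there is a counterexample $F_j,G_j$.

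\smallskip\noindent\emph{Step 1: Passing to the limit.}
The left side of \eqref{eq:cluster} is at most $D_j=\dd_{B(0,R_k)}(F_j,G_j)$, so $D_j>0$. After multiplying $G_j$ by a unimodular constant, we have $\|G_j-F_j\|=D_j$. Put
$$W_j=\frac{G_j-F_j}{D_j},\qquad U_j=G_j+F_j,\qquad H_j=\re(W_j\overline{U_j})=\frac{|G_j|^2-|F_j|^2}{D_j}.$$
The failure of \eqref{eq:cluster} implies that $H_j=O(j^{-N-1})$ on $j^{-1}Z_0$, and that
\begin{equation}\label{eq:fail}
\dd_{B(0,R_k-h)}(F_j,G_j)>\frac5\gamma e^{-\pi h^2}D_j.
\end{equation}
Along a subsequence, $F_j\to F\in\mathcal K$ and $G_j\to G$ locally uniformly on $\C^d$, and $D_j\to D=\|G-F\|$. Also $W_j\to W$ locally uniformly on $|z|<R_k$, with $\|W\|\le1$. Put $U=G+F$.

The derivatives of $H_j$ are bounded near $0$, uniformly in $j$. So its Taylor polynomial of degree $2m$ is $O(j^{-2m-1})$ on $j^{-1}Z_1$. By unisolvence and scaling, its coefficients of degree $l\le2m$ are $O(j^{l-2m-1})$, and they tend to zero. The same argument applies on $\R^d$ and $e^i\R^d$ with degree $k+m-1$. Thus $\re(W\overline U)$ satisfies both vanishing hypotheses of Lemma \ref{lem:jets}.

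Fix $p\in B(0,r)$ with $|F|_*(p)\ge\gamma$.

\smallskip\noindent\emph{Step 2: The case $D>0$.}
Here $U-DW=2F$, so one of $U,W$ has order at most $m$. We apply Lemma \ref{lem:jets}, exchanging $U$ and $W$ if necessary. It gives real numbers $s_1,s_2$, not both zero, such that $s_1(G-F)+is_2(G+F)$ has order at least $k$. Hence so does $G-\tau F$, where $\tau=(s_1-is_2)/(s_1+is_2)\in\T$.

Let $E=\|G-\tau F\|$. Then $E\le D+|1-\tau|$. Evaluating $(1-\tau)F=(G-\tau F)-(G-F)$ at $p$ and using \eqref{eq:schwarz}, we get $\gamma|1-\tau|\le\gamma E/2+D$. Therefore $E\le4D/\gamma$. By \eqref{eq:schwarz} again,
$$\sup_{B(0,R_k-h)}|G-\tau F|_*\le\frac4\gamma e^{-\pi h^2}D.$$
This contradicts \eqref{eq:fail} for large $j$.

\smallskip\noindent\emph{Step 3: The case $D=0$.}
Here $U=2F$, so $W-isF$ has order at least $k$ for some real $s$. Let $E=\|W-isF\|$. Then $E\le1+|s|$, and evaluation at $p$ gives $\gamma|s|\le1+\gamma E/2$. Therefore $E\le4/\gamma$. Now
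$$\frac{G_j-e^{isD_j}F_j}{D_j}\longrightarrow W-isF$$
uniformly on $B(0,R_k-h)$. By \eqref{eq:schwarz}, the limit satisfies $|W-isF|_*\le4\gamma^{-1}e^{-\pi h^2}$ there. This contradicts \eqref{eq:fail} as well.
\end{proof}

The count in Proposition \ref{prop:cluster} is exactly what density two requires. As $k\to\infty$ with $m$ fixed, the bound on $\#Z$ equals
\begin{equation}\label{eq:count}
(2+o(1))\frac{k^d}{d!}=(2+o(1))\vol B(0,R_k).
\end{equation}
It remains to cover phase space by such balls with little overlap. For this we use balls of different sizes.

\begin{proof}[Proof of Theorem \ref{thm:gabor}]
By the Vitali covering theorem and compactness, $[0,1]^{2d}$ is covered by finitely many balls $B(a_i,r_i)$ of total volume less than $1+\varepsilon/4$. For a large parameter $T$, put
$$h=\sqrt T,\qquad k_i=\bigl\lceil\pi(Tr_i+2r+h)^2\bigr\rceil.$$
Let $Z^{(i)}$ and $A_i$ be given by Proposition \ref{prop:cluster} for $k_i$ and $h$, and define
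$$\Lambda=\bigcup_i\bigl(Z^{(i)}+Ta_i+T\Z^{2d}\bigr).$$
Since $R_{k_i}=(1+o(1))Tr_i$, it follows from \eqref{eq:count} that the density of $\Lambda$ is at most $(2+o(1))(1+\varepsilon/4)$. This is less than $2+\varepsilon$ for large $T$.

Put $R=2\max_iR_{k_i}=O(T)$, and let $\delta$ be the supremum in the statement. Suppose that $B(z,R)\subset\Omega$. Choose $i$ and $y\in Ta_i+T\Z^{2d}$ with $|z-y|\le Tr_i$. Then
$$B(z,2r)\subset B(y,R_{k_i}-h),\qquad B(y,R_{k_i})\subset B(z,R).$$
After moving $y$ to the origin, we have $F\in\mathcal K$. So Proposition \ref{prop:cluster} gives
$$e(z)\le\Bigl(\max_iA_i\Bigr)\delta+\eta\,\dd_{B(z,R)}(\V f,\V g),\qquad\eta=5\gamma^{-1}e^{-\pi T}.$$
Since $\kappa(2R)=O(T)$, we have $\eta\kappa(2R)\le\frac12$ for large $T$. Lemma \ref{lem:glue}(ii) with $M=1$ now proves the estimate. The uniqueness statement follows as in Theorem \ref{thm:si}, because $\V$ is injective.
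\end{proof}

\section{Necessary densities for stable phase retrieval}\label{sec:lower}

In this section we show that the two stability theorems are sharp. Let $\mathcal A_\beta(r,\gamma)$ be the class of $f\in\mathcal B$ that are $(r,\gamma)$-anchored on $\R$. Let $\mathcal A^d(r,\gamma)$ be the class of $f$ for which $|\V f|\le1$ and $\V f$ is $(r,\gamma)$-anchored on $\R^{2d}$.

A class is \emph{nondegenerate} if it contains a signal $f_0$ that satisfies both conditions strictly. That is, $\|c\|_\infty<1$, respectively $\|\V f_0\|_\infty<1$, and the anchor condition holds with some $\gamma'>\gamma$. For each $r$, both classes are nondegenerate for all small $\gamma$. One may take constant coefficients in the first case and a small multiple of a Dirac comb in the second.

We call a set $\Lambda$ \emph{stable} for a class if there are $C,\theta>0$ such that
\begin{equation}\label{eq:holder}
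e(x)\le C\delta^\theta\quad\text{for all }x\text{ and all }f,g\text{ in the class}.
\end{equation}
For $\mathcal A_\beta(r,\gamma)$, the function $e$ is formed from $f$ and $g$, and $\delta=\sup_\Lambda|M_f-M_g|$. For $\mathcal A^d(r,\gamma)$, it is formed from $\V f$ and $\V g$, and $\delta=\sup_\Lambda\bigl||\V f|^2-|\V g|^2\bigr|$. Theorems \ref{thm:si} and \ref{thm:gabor} give \eqref{eq:holder} with $\theta=1$.

The lower sampling rate of $\Lambda\subset\R^2$ and the lower Beurling density of $\Lambda\subset\R^{2d}$ are
$$D_{\rm time}^-(\Lambda)=\liminf_{R\to\infty}\inf_{x\in\R}\frac{\#\bigl(\Lambda\cap(B(x,R)\times\R)\bigr)}{2R},\qquad D^-(\Lambda)=\liminf_{R\to\infty}\inf_{z\in\R^{2d}}\frac{\#(\Lambda\cap B(z,R))}{\vol B(z,R)}.$$

\begin{theorem}\label{thm:lower}
\leavevmode
\begin{enumerate}
\item[(i)] If $\Lambda$ is stable for a nondegenerate class $\mathcal A_\beta(r,\gamma)$, then $D_{\rm time}^-(\Lambda)\ge2/\beta$.
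\item[(ii)] If $\Lambda$ is stable for a nondegenerate class $\mathcal A^d(r,\gamma)$, then $D^-(\Lambda)\ge2$.
\item[(iii)] If $\Lambda$ is stable for $\mathcal A_\beta(r,\gamma)$ for all $r$ and $\gamma$, with constants that may depend on them, then $D_{\rm time}^-(\Lambda)\ge3/\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f_0$ satisfy the conditions of the class strictly. Let $\mathcal T$ denote $S$ in case (i) and $\V$ in case (ii). We prove (i) and (ii) for the smaller set $\Lambda_0=\{\lambda\in\Lambda:\mathcal Tf_0(\lambda)\ne0\}$. Suppose that the asserted bound fails for $\Lambda_0$. In this proof, constants may depend on $f_0$, on $\Lambda$ and on the class.

\smallskip\noindent\emph{Step 1: An almost invisible perturbation.}
In case (i), there are $\eta>0$, arbitrarily large integers $N$, and integers $k_0$ such that fewer than $4N$ points of $\Lambda_0$ lie over the interval $B_N=B(\beta k_0,(1+\eta)\beta N)$. The functions $p=\sum_{|k-k_0|\le N}p_k\varphi(\cdot-\beta k)$ form a space of real dimension $4N+2$. So one of them has $\max_k|p_k|=1$ and satisfies
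\begin{equation}\label{eq:invisible}
\re\bigl(\mathcal Tp\,\overline{\mathcal Tf_0}\bigr)=0
\end{equation}
at all these points. We have $c\le\|p\|_\infty\le C$. For $x\notin B_N$, both $p(x)$ and $Sp(x,\xi)$ are $O(e^{-cN^2})$, uniformly in $\xi$.

In case (ii), there are $\eta>0$ and arbitrarily large $k$ such that, with $N=R_k$, some ball $B_N$ of radius $(1+\eta)N$ contains fewer than $2k^d/d!$ points of $\Lambda_0$. Move its centre to the origin. The holomorphic polynomials of degree at most $k$ have real dimension at least $2k^d/d!$. So there is a signal $p$ whose entire function $P$ is such a polynomial, with $\|P\|=1$, and which satisfies \eqref{eq:invisible} at these points. For $t=|z|/N\ge1$, the maximum principle at infinity on complex lines gives
$$|P|_*(z)\le\bigl(te^{(1-t^2)/2}\bigr)^k\le e^{-\pi(|z|-N)^2/2}.$$
Hence $\|\V p\|_\infty=1$, and $\V p=O(e^{-cN^2})$ outside $B_N$.

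\smallskip\noindent\emph{Step 2: Proof of (i) and (ii).}
For a small $\epsilon>0$ independent of $N$, both $f_\pm=f_0\pm\epsilon p$ lie in the class. Since
$$|\mathcal Tf_+|^2-|\mathcal Tf_-|^2=4\epsilon\re\bigl(\mathcal Tp\,\overline{\mathcal Tf_0}\bigr),$$
their data differ by $\delta=O(e^{-cN^2})$.

Write $(u_0,w)=(f_0,p)$ in case (i) and $(u_0,w)=(\V f_0,\V p)$ in case (ii), and put $u_\pm=u_0\pm\epsilon w$. Let $B'$ be $B_N$ with its radius increased by $3r$. Let $\tau$ attain $D=\dd_{B'}(u_-,u_+)$. We have
$$u_+-\tau u_-=(1-\tau)u_0+\epsilon(1+\tau)w.$$
The set $B'\setminus B_N$ contains an anchor of $u_0$, and evaluating there gives $\gamma|1-\tau|\le D+o(1)$. Evaluating at a point of $B_N$ where $|w|\ge c$ gives $c\epsilon|1+\tau|\le D+C|1-\tau|$. Since $|1+\tau|+|1-\tau|\ge2$, the number $D$ stays bounded below as $N\to\infty$. By Lemma \ref{lem:glue}(i), $e(x)\ge c/N$ for some $x$. This contradicts \eqref{eq:holder}.

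\smallskip\noindent\emph{Step 3: Proof of (iii).}
We construct an anchored $f_0$ whose transform vanishes on a large part of $\Lambda$. By \eqref{eq:MF}, each point of $\Lambda$ corresponds to a point $w=q^se^{-\pi i\beta\omega}$ at which $F$ is evaluated.

By (i), for every large integer $J$, each block $s\in[jJ,(j+1)J)$ carries at least $J-1$ points of $\Lambda$. Choose $J-1$ of them, and add one point of $\C\setminus\{0\}$ so that the $J$ levels have mean $(j+\frac12)J$. The added level is within $J^2$ of the block. Call the resulting points $w_{j,l}$ and their levels $s_{j,l}$, and put
$$F_0(w)=\prod_{j\ge0}\prod_{l=1}^J\Bigl(1-\frac{w}{w_{j,l}}\Bigr)\prod_{j<0}\prod_{l=1}^J\Bigl(1-\frac{w_{j,l}}{w}\Bigr).$$
On level $s$, the logarithm of the modulus of a factor has mean $2\alpha(s-s_{j,l})_+$ if $j\ge0$, and $2\alpha(s_{j,l}-s)_+$ if $j<0$. Its maximum exceeds this mean by at most $q^{-|s-s_{j,l}|}$.

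The levels of each group have the same mass and first moment as Lebesgue measure on their block. So replacing the sum over a group by the integral over its block changes nothing, except for a bounded number of blocks near $s$, where the change is bounded. It follows that both the mean and the maximum of $\log|F_0|$ on level $s$ equal $\alpha s^2+O_J(1)$.

By Cauchy's estimate on level $k$, the $k$-th Laurent coefficient of $F_0$ is $O_J(e^{-\alpha k^2})$. So a multiple of $F_0$ belongs to a signal $f_0$ with $\|c\|_\infty\le\frac12$. The lower bound on the mean and \eqref{eq:basic} give $\inf_s\|u(s)\|>0$ for this signal.

This implies that $f_0$ is $(r,2\gamma)$-anchored on $\R$ for some $r$ and $\gamma$. Otherwise, suitable shifts of $f_0$ by multiples of $\beta$ would tend to zero locally uniformly. A subsequence of their coefficient sequences would converge pointwise, necessarily to zero, contradicting $\inf_s\|u(s)\|>0$.

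Now $Sf_0$ vanishes at $J-1$ points of $\Lambda$ in each block. By Steps 1 and 2,
$$\frac2\beta\le D_{\rm time}^-(\Lambda_0)\le D_{\rm time}^-(\Lambda)-\frac{J-1}{\beta J}.$$
Letting $J\to\infty$ completes the proof.
\end{proof}

\begin{remark}
For every nondegenerate class, the infimum of the densities of stable sets is therefore exactly $2/\beta$, respectively $2$. We do not determine whether this infimum is attained, nor whether the bound in (iii) is sharp.
\end{remark}

\appendix
\section{Proofs of some results}

\subsection{Proof of Lemma \ref{lem:glue}}\label{app:glue}
(i) Let $\tau_x$ attain $e(x)$. If $x,y\in Q$ and $|x-y|\le r$, then an anchor in $B(x,r)$ lies in both $B(x,2r)$ and $B(y,2r)$. Hence $\gamma|\tau_x-\tau_y|\le e(x)+e(y)$. Fix $x_0\in Q$, and divide the segment from $x_0$ to $x\in Q$ into at most $\lceil\diam Q/r\rceil$ steps of length at most $r$. Then
$$\|v(x)-\tau_{x_0}u(x)\|\le e(x)+M|\tau_x-\tau_{x_0}|\le\kappa(\diam Q)\sup_Qe.$$

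(ii) By (i), $e(x)\le\delta+\frac12\sup_{B(x,R)}e$ whenever $B(x,R)\subset\Omega$. Also $e\le2M$ everywhere. If $B(x,jR)\subset\Omega$, then $j$ iterations give $e(x)\le2\delta+2M2^{-j}$. Thus $e(x)\le2\delta+4M2^{-\dist(x,\Omega^c)/R}$ for all $x\in\Omega$, and we apply (i) once more. \qed

\subsection{Proof of Lemma \ref{lem:zeros}}\label{app:zeros}
Put $\Phi(\zeta)=F(e^{2\alpha\zeta})$ and $R_0=\pi/(2\alpha)$. Level $s$ corresponds to the line $\re\zeta=s$, and $\Phi$ has period $2iR_0$. Fix $s$, and let $\zeta_0$ be a maximum point of $|\Phi|$ on this line. By \eqref{eq:basic} and \eqref{eq:lowerF}, with $A=C(\rho^2+s^2)$, we have $|\Phi(\zeta_0)|\ge e^{-A}$ and $|\Phi|\le e^A$ on $B(\zeta_0,4R_0)$.

By Jensen's formula, $\Phi$ has at most $CA$ zeros $\zeta_j$ in the disc $|\zeta-\zeta_0|<2R_0$. Divide $\Phi$ by their Blaschke product for this disc and apply Harnack's inequality. This gives
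\begin{equation}\label{eq:minmod}
\log|\Phi(\zeta)|\ge-5A+\sum_j\log\frac{|\zeta-\zeta_j|}{3R_0},\qquad|\zeta-\zeta_0|\le R_0.
\end{equation}
The disc $B(\zeta_0,R_0)$ covers a full period of the line. Let $\mathfrak m(s)$ be the mean of $\log|F|$ on level $s$. Integrating \eqref{eq:minmod} for $s=0$ gives $\mathfrak m(0)\ge-C\rho^2$.

Let $\ell_j$ be the levels of the zeros of $F$, with multiplicity. Jensen's formula for annuli and \eqref{eq:basic} give
\begin{equation}\label{eq:jensen}
\sum_j(T-|\ell_j|)_+=\frac{\mathfrak m(T)+\mathfrak m(-T)-2\mathfrak m(0)}{2\alpha}\le T^2+C\rho^2,\qquad T>0.
\end{equation}
Take $T\in\frac32\Z$, and divide $[-T,T)$ into half-open intervals of length $\frac32$. If each of them contained two of the $\ell_j$, the left side of \eqref{eq:jensen} would be at least $\frac43T^2-2T$. This is impossible once $T$ is a large multiple of $\rho$. Fix such a $T\le C\rho$, and an interval $[y,y+\frac32)\subset[-T,T)$ that contains at most one $\ell_j$.

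Applying \eqref{eq:jensen} with $2(T+2+2R_0)$ in place of $T$ shows that at most $C\rho$ of the $\ell_j$ satisfy $|\ell_j|\le T+2+2R_0$. So for small $c$ there is $s_1\in[y,y+\frac12)$ at distance at least $c/\rho$ from $\pm\ell_j+\Z$ for all these $j$. This proves (i).

On a level appearing in (ii), the sum in \eqref{eq:minmod} has at most $C\rho$ terms, because each zero of $F$ gives at most three points $\zeta_j$. Each term is at least $-\log(C\rho)$, and $A\le C\rho^2$. This proves (ii). \qed

\subsection{Proof of Lemma \ref{lem:alias}}\label{app:alias}
Write $H(w)=\sum_kh_kw^k$ and $K=2n+1$, and let $\delta$ be the maximum of $|H|$ on the $K$-th roots of unity. The discrete Fourier transform gives $\bigl|\sum_jh_{k+jK}\bigr|\le\delta$. Hence $|h_k|\le\delta+\sum_{j\ne0}|h_{k+jK}|$ for $|k|\le n$. Each index $l$ with $|l|>n$ occurs in exactly one of these sums, and there $|k|\le|l|$. Therefore
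$$\|H\|_{[t]}\le\sum_k|h_k|q^{t|k|}\le Kq^{tn}\delta+2\sum_{|l|>n}|h_l|q^{t|l|}.$$
Cauchy's estimate $|h_l|\le q^{-t'|l|}\|H\|_{[t']}$ and $t'-t\ge1$ complete the proof. \qed

\end{document}
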